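# THE DIRECTIONAL RESOLUTION OF SPATIAL QUANTILES ON THE HYPERSPHERE

Claude

*Autonomous unpublished manuscript*

The spherical spatial ranks of Konen and Paindaveine (*Ann. Statist.* **51** (2023) 2221–2245) determine the underlying distribution, and their depth regions need not be spherical caps. We show that this flexibility has a dimension-free limit. For every distribution on $\mathcal S^{d-1}$ with a unique Fréchet median and every $k$, there is a subspace $V$ of dimension at most $k$ such that averaging the distribution over all rotations fixing $V$ changes the rank function by at most $C/k$ in supremum norm, with $C$ an absolute constant. To this accuracy, spatial depth is a function of $k$ linear coordinates. Unless the distribution lies on a great circle through its median, the quantiles of any given order also form a round subsphere, up to relative error $C/k$, in all directions orthogonal to a subspace of dimension at most $k$ that depends on the order. Smooth examples show that both rates are optimal for $k\ge2$ and $d\ge 2k+3$. Finally, we construct two populations with disjoint supports for which, as $d$ and the training sample size $n$ diverge, the error of the max-depth classifier tends to $1/2$ if $n/d^2\to0$ and to zero if $n/d^2\to\infty$.

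*MSC2020 subject classifications.* Primary 62R30, 62G99; secondary 62H11, 62H30.

*Key words and phrases.* Directional statistics, high dimension, maximal inequality, rotational symmetry, spatial depth, spatial quantiles.

## 1. Introduction

A multivariate quantile concept is expected to describe the shape of a distribution as well as its location and spread. The *spatial quantiles* of Chaudhuri (1996) lose no information in this respect: the associated ranks determine the distribution (Koltchinskii (1997)), and so does the associated depth (González-Sanz and Konen (2026)). These uniqueness theorems do not say how strongly ranks respond to a change of shape.

The question is particularly natural on the unit sphere $\mathcal S^{d-1}$. There, the depth of Ley, Sabbah and Verdebout (2014) depends on a location $\mu$ only through one coordinate $m'\mu$, where $m$ is the median, so its regions are always caps. Konen and Paindaveine (2023), hereafter KP, removed this restriction by carrying spatial quantiles to the sphere through a stereographic projection. Their ranks determine the distribution (KP, Theorem 4.5) and, for distributions with a density, reveal every departure from rotational symmetry (KP, Theorem 7.1). We ask how much is gained over caps: *on how many linear coordinates can spatial depth really depend?*

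At accuracy $\varepsilon$, the answer is of order $1/\varepsilon$. That many coordinates suffice in every dimension and for every distribution with a unique median, and that many can be necessary once the dimension is large enough. The remaining coordinates can be rotated arbitrarily without moving any rank by more than $\varepsilon$. We also prove a counterpart for quantile contours and a lower bound on the sample size needed for depth-based classification.

Earlier results on the shape of spatial contours concern special distributions or limiting regimes. Girard and Stupfler (2017) showed that, for a Euclidean distribution with covariance matrix $\Sigma$, the squared norm of an extreme quantile in direction $u$ is asymptotically proportional to $\operatorname{tr}\Sigma-u'\Sigma u$. This formula already shows that extreme contours are nearly round outside the leading eigenvectors of $\Sigma$. See Singha, Kratz and Vadlamani (2026) for extreme quantiles under weaker assumptions, and Hallin and Konen (2024) for numerical comparisons with transport-based contours. Dutta, Sarkar and Ghosh (2016) computed high-dimensional limits of spatial depth at a random observation, under moment and weak dependence conditions on the coordinates.

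The closest distribution-free result we know of is the dimension-free uniform consistency of empirical spatial ranks (Gnettner, Yeon and Kokoszka (2026)). Taking the span of $k$ sample points, a result of this kind yields a version of our rank theorem with error of order $k^{-1/2}$. Sampling errors are in general no smaller than this, so the optimal order $1/k$ needs a different argument. Ours rests on a noncommutative maximal inequality that controls all scales of the distribution at once.

Section 2 recalls the definitions. Section 3 treats ranks and depth, and Section 4 treats quantile contours. Section 5 shows that the rates are optimal, Section 6 turns to classification, and Section 7 discusses scope and limitations. The Appendix contains all proofs.

Throughout, $S(y)=y/\|y\|$ is the spatial sign, with $S(0)=0$, and $T_m=\{x\in\mathbb R^d:m'x=0\}$. For a linear subspace $V$, we write $\Pi_V$ for the orthogonal projection onto $V$ and $\mathcal O_V$ for the group of orthogonal maps that fix each point of $V$. The image of a measure $P$ under $O$ is $O\#P$.

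## 2. Spherical spatial quantiles and partial symmetry

### 2.1. Ranks, depth and quantiles

Let $d\ge3$. A *Fréchet median* of a probability measure $P$ on $\mathcal S^{d-1}$ is a minimizer of $g_P(\mu)=\int\arccos(\mu'x)\,dP(x)$. Let $\mathcal M_d$ be the class of those $P$ that have a unique Fréchet median, which we always denote by $m$. The stereographic projection onto $T_m$ and its inverse are

$$\pi_m(\mu)=\frac{\mu-(m'\mu)m}{1+m'\mu},\qquad \pi_m^{-1}(x)=\frac{(1-\|x\|^2)m+2x}{1+\|x\|^2}.$$

Put $p_m=1-P[\{-m\}]$. With $X\sim P$, let $Y$ have the law of $\pi_m(X)$ given $X\ne-m$. The Euclidean rank function of $Y$ is

$$r(x)=\mathrm E[S(x-Y)].\tag{2.1}$$

The spherical *rank* and *depth* of KP are

$$R_P^m(\mu)=p_m\,r(\pi_m(\mu)),\qquad D_P^m(\mu)=1-\|R_P^m(\mu)\|\qquad(\mu\ne-m),$$

with $D^m_P(-m)=1-p_m$. We use these formulas for all $P\in\mathcal M_d$. The depth regions are $\mathcal R_P^m(\alpha)=\{\mu:D_P^m(\mu)\ge\alpha\}$.

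For a unit vector $u\in T_m$ and $0\le\alpha<p_m$, the *quantile* $\mu^m_{\alpha,u}$ is the image under $\pi_m^{-1}$ of a minimizer over $T_m$ of

$$x\mapsto \mathrm E[\|x-Y\|-\|Y\|]-(\alpha/p_m)u'x.\tag{2.2}$$

For $p_m\le\alpha\le1$, it is $-m$. Quantiles are unique if $P$ is not concentrated on a great circle through $m$ (KP, Theorem 3.1).

### 2.2. Symmetrization about a subspace

For a subspace $V$ containing $m$, let

$$P^V=\int_{\mathcal O_V}O\#P\,dO,$$

where $dO$ is the Haar probability measure. This operation keeps the law of $\Pi_VX$ and discards everything else: the direction of $X-\Pi_VX$ is replaced by an independent uniform one. For $V=\mathbb Rm$, the measure $P^V$ is rotationally symmetric about $m$.

The measures $O\#P$, $O\in\mathcal O_V$, and $P^V$ all have $m$ as their unique Fréchet median. Indeed, $g_{O\#P}(\mu)=g_P(O'\mu)>g_P(m)$ for $\mu\neq m$, and averaging over $O$ preserves this inequality.

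## 3. Near symmetry of spherical ranks and depth

Our main result is the following.

**THEOREM 3.1.** *Let $P\in\mathcal M_d$ and let $k\ge1$ be an integer. There is a subspace $V\ni m$ of dimension at most $k$ such that*

$$\sup_{\mu\ne-m}\|R^m_{\tilde P}(\mu)-R_P^m(\mu)\|\le\frac{310}{k}$$

*for $\tilde P=P^V$ and for every $\tilde P=O\#P$ with $O\in\mathcal O_V$.*

One subspace serves all locations $\mu$. The measure may have atoms, clusters at arbitrarily many scales, and mass at or near $-m$. In particular, the theorem covers empirical measures with a unique sample median. In spirit, it is a regularity lemma like that of Frieze and Kannan (1999), with invariance under a large group as the structured part.

The rate is worth comparing with sampling noise. For known $m$, the uniform error of empirical ranks is $O_{\mathrm P}(n^{-1/2})$; see the proof of Lemma A.1. By Theorem 3.1, discarding all but about $\sqrt n$ suitable coordinates also changes the ranks by only $O(n^{-1/2})$.

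An $\mathcal O_V$-invariant function on the sphere is a function of $\Pi_V\mu$. This gives the comparison with caps announced above.

**COROLLARY 3.2.** *For $P$, $k$ and $V$ as in Theorem 3.1, there is a function $g:V\to[0,1]$ such that*

$$\sup_{\mu\in\mathcal S^{d-1}}|D_P^m(\mu)-g(\Pi_V\mu)|\le\frac{310}k .$$

*Moreover, for every $\alpha$,*

$$\mathcal R^m_{P^V}(\alpha+310/k)\subset\mathcal R^m_P(\alpha)\subset\mathcal R^m_{P^V}(\alpha-310/k).$$

## 4. Near roundness of quantile contours

An additive bound on ranks says little about very central or very extreme contours, which shrink toward $m$ or $-m$. The next result measures the error relative to the size of the contour.

**THEOREM 4.1.** *Suppose that $P\in\mathcal M_d$ is not concentrated on a great circle through $m$. For every $\alpha\in[0,1]$ and every integer $k\ge1$, there are a subspace $V\ni m$ of dimension at most $k$, a vector $\xi\in V$ and a number $\rho\ge0$, with $\|\xi\|^2+\rho^2=1$, such that*

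$$\|\mu^m_{\alpha,u}-(\xi+\rho u)\|\le\frac{200}{k}\,\rho\qquad\text{for every unit vector }u\perp V.$$

The points $\xi+\rho u$ form a round subsphere of $\mathcal S^{d-1}$. Under rotational symmetry, such a representation holds exactly, with $V=\mathbb Rm$ (KP, Theorem 5.1). Theorem 4.1 shows that it holds approximately without any symmetry. The subspace may depend on $\alpha$, but the constant does not.

## 5. Optimality

Neither rate can be improved, even for smooth and concentrated distributions.

**THEOREM 5.1.** *Let $k\ge2$ and $d\ge2k+3$. There is $P\in\mathcal M_d$, with a $C^\infty$ density supported in a cap of radius less than $\pi/4$, such that the following holds for every subspace $V$ of dimension at most $k$.*

*(i) For every function $g:V\to\mathbb R$,*

$$\sup_\mu|D^m_P(\mu)-g(\Pi_V\mu)|\ge\frac1{23(k+1)}.$$

*(ii) Let $\alpha=1/\sqrt2$. If $\xi\in\mathbb R^d$ and $\rho,\eta\ge0$ satisfy $\|\mu^m_{\alpha,u}-(\xi+\rho u)\|\le\eta\rho$ for all unit $u\in T_m\cap V^\perp$, then $\eta\ge1/\{23(k+1)\}$.*

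Since $D^m_{P^V}$ is a function of $\Pi_V\mu$, Theorems 3.1 and 5.1 together give, for $k\ge2$ and $d\ge2k+3$,

$$\frac1{23(k+1)}\le\sup_{P\in\mathcal M_d}\ \inf_{V\ni m,\ \dim V\le k}\ \sup_{\mu\ne-m}\|R_P^m(\mu)-R^m_{P^V}(\mu)\|\le\frac{310}k.$$

The example is a smoothed version of the law of $\pi_m^{-1}(tU)$, where $t$ is small and $U$ is uniform on the unit sphere of a $(k+1)$-dimensional subspace $E\subset T_m$.

The unsmoothed law also shows that Corollary 3.2 does not hold for every depth. Take unit vectors $u_1\in E$ and $u_2\in T_m\cap E^\perp$, both orthogonal to $V$. The points $\pi_m^{-1}(\varepsilon u_1)$ and $\pi_m^{-1}(\varepsilon u_2)$ have the same projection on $V$. The angular halfspace depth of Liu and Singh (1992) tends to $1/2$ at the first as $\varepsilon\to0$, and it vanishes at the second. That depth is therefore at distance at least $1/4$ from every function of $k$ linear coordinates.

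## 6. An application to supervised classification

The *max-depth classifier* (Ghosh and Chaudhuri (2005); KP, Section 7.1) assigns a new point to the training sample in which it is deeper. Each depth is computed from the sample's own Fréchet median. Depth differences of order $1/d$ must then compete with sampling errors of order $n^{-1/2}$, and the following example shows the consequence.

Let $d=2N+1$ and split $T_m$ into orthogonal $N$-dimensional subspaces $E_1$ and $E_2$. Let $P_j$ be the law of $\pi_m^{-1}(TU)$, where $T$ is uniform on $[1/4,1/3]$ and $U$ is independent of $T$ and uniform on the unit sphere of $E_j$.

**THEOREM 6.1.** *Train the max-depth classifier based on spherical spatial depth on independent samples of size $n$ from $P_1$ and $P_2$. Let $e_{n,d}$ be its probability of misclassifying a new observation, the two classes being equally likely. As $n,d\to\infty$:*

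*(i) $e_{n,d}\to1/2$ if $n/d^2\to0$;*

*(ii) $e_{n,d}\to0$ if $n/d^2\to\infty$.*

The classification problem itself is easy. The supports are disjoint, and once $n\ge N+1$, checking which training sample has the new point in its linear span gives the right answer almost surely. The quadratic sample size is thus a cost of using spatial depth.

## 7. Final comments

The limitation found here comes from averaging spatial signs, and changing the projection does not remove it. Proposition A.6 holds for an arbitrary random vector in a Euclidean space, with no moment condition. It therefore applies to Euclidean spatial ranks and depth. It also gives Theorem 3.1 when $\pi_m$ is replaced by any measurable map into $T_m$ that commutes with $\mathcal O_{\mathbb Rm}$.

The results determine rates, not constants. Our constants are not optimized and say nothing in the dimensions $d\le18$ of the simulations in KP. Nor do the results conflict with the characterization theorems: a small dependence on many coordinates can identify a distribution, and Theorem 6.1(ii) shows that enough data can exploit it.

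## APPENDIX: PROOFS

In Sections A.1–A.3, $Y$ is a random vector in a finite-dimensional Euclidean space $H$, and $r$ is given by (2.1). We often use the following fact. If a positive semidefinite matrix $M$ has trace at most one, then $h'Mh\le1/\ell$ for every unit vector $h$ orthogonal to its $\ell$ leading eigenvectors. When there are fewer than $\ell$ eigenvectors, we take them all.

### A.1. Preliminary lemmas

The first lemma is a dimension-free sampling bound of the kind studied by Gnettner, Yeon and Kokoszka (2026). We use it only to reduce to finite supports.

**LEMMA A.1.** *For every $n$, there are $y_1,\dots,y_n\in H$ such that*

$$\sup_x\Big\|r(x)-\frac1n\sum_{i=1}^nS(x-y_i)\Big\|\le\sqrt{2\pi/n}.$$

*Proof.* For a standard normal vector $G$ in $H$, we have $S(y)=\sqrt{\pi/2}\,\mathrm E_G[G\operatorname{sign}(G'y)]$, and $\|\mathrm E_G[Gf(G)]\|^2\le \mathrm E_G[f(G)^2]$ for bounded $f$. Draw the $y_i$ independently from the law of $Y$. Let $\kappa_n(G)$ be the Kolmogorov distance between the law of $G'Y$ and the empirical law of the $G'y_i$. The squared supremum is then at most $2\pi\,\mathrm E_G[\kappa_n(G)^2]$. For fixed $G$, the inequality $\mathrm P[\kappa_n(G)>\varepsilon]\le2e^{-2n\varepsilon^2}$ of Massart (1990) gives $\mathrm E[\kappa_n(G)^2]\le1/n$. Hence some sample satisfies the bound. ∎

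**LEMMA A.2.** *If $s>0$, $|\tau|\le1/2$ and $\|y\|^2=s^2(1-2\tau)$, then $\|S(y)-(1+\tau)y/s\|\le4\tau^2$.*

*Proof.* This is trivial for $y=0$. Otherwise the left side is $|1-\sqrt q|$, where

$$q=(1+\tau)^2(1-2\tau)=1-3\tau^2-2\tau^3\in[1-4\tau^2,1].$$

Since $q\le\sqrt q\le1$, the claim follows. ∎

**LEMMA A.3.** *Let $Y$ have finite support and let $\ell\ge1$ be an integer. There is a subspace $W_0$ of dimension at most $2\ell$ such that*

$$\mathrm E[\{h'S(Y-a)\}^2]\le17/\ell$$

*for all $a\in W_0$ and all unit $h\perp W_0$.*

*Proof.* We use Vitali's selection procedure. For a support point $y$, let $\delta(y)$ be the radius of the smallest closed ball about $y$ with probability at least $1/\ell$. Go through these balls in order of increasing radius, and keep each one that is disjoint from those already kept. At most $\ell$ are kept, and each support point $y$ has a kept center $z(y)$ with $\|y-z(y)\|\le2\delta(y)$. Put $Z=S(Y-z(Y))$. Let $W_0$ be spanned by the kept centers and the $\ell$ leading eigenvectors of $\mathrm E[ZZ']$.

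Fix $a$ and $h$, and let $\mathcal N$ be the set of support points with $\|y-a\|<\delta(y)/2$. If $\mathcal N$ is nonempty, let $y^*$ be a point of $\mathcal N$ farthest from $a$. Then $\mathcal N$ lies in the ball about $y^*$ of radius $2\|y^*-a\|<\delta(y^*)$, so $\mathrm P[Y\in\mathcal N]<1/\ell$.

For $Y\notin\mathcal N$, we have $\|Y-z(Y)\|\le4\|Y-a\|$ and $h'(Y-a)=h'(Y-z(Y))$. Hence $|h'S(Y-a)|\le4|h'Z|$. The expectation is therefore at most $1/\ell+16/\ell$. ∎

### A.2. Controlling all scales at once

Up to the constant, the next lemma is a case of the maximal ergodic inequality of Yeadon (1977), applied to a semigroup of Schur multipliers as in Junge and Xu (2007, Section 8.3). We give a direct proof through an obstacle problem. This device is borrowed from work on dimension-free weak-type inequalities; see Gutiérrez and Manfredi (2026) and the references there.

We write $\circ$ for the entrywise product, which preserves positive semidefiniteness, and $J$ for the matrix of ones.

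**LEMMA A.4.** *Let $\theta_1,\dots,\theta_N$ be distinct points of a Euclidean space. Put $\Delta_{ij}=\|\theta_i-\theta_j\|^2$, and let $C_\lambda$ have entries $1/(1+\lambda\Delta_{ij})$. For every $\gamma>1$, there is a subspace $L\subset\mathbb R^N$ of codimension at most $N/\gamma$ such that $c'C_\lambda c\le\gamma\|c\|^2$ for all $c\in L$ and all $\lambda>0$.*

*Proof.* Minimize

$$\tfrac12\sum_{i,j}\Delta_{ij}U_{ij}^2-\sum_{i,j}U_{ij}+\gamma\operatorname{tr}U$$

over positive semidefinite matrices $U$. The function is coercive on this cone, since $\gamma>1$ and $\Delta_{ij}>0$ for $i\ne j$. At a minimizer $U$, the gradient $G=\Delta\circ U-J+\gamma I$ satisfies $G\succeq0$ and $\operatorname{tr}(GU)=0$. Hence $GU=0$. Take $L=\ker U$.

The matrix $M=\gamma I-G=J-\Delta\circ U$ has trace $N$ and acts as $\gamma I$ on $L^\perp$. For $c\in L$, expanding $\Delta_{ij}$ and using $Uc=0$ gives

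$$c'(\Delta\circ U)c=-2\sum_{i,j}c_ic_jU_{ij}\,\theta_i'\theta_j\le0,$$

so $c'Mc\ge0$. It follows that $N\ge\gamma\dim L^\perp$.

The matrix $C_\lambda$ is a mixture of Gaussian kernel matrices, so it is positive semidefinite. It has unit diagonal, and $C_\lambda\circ\Delta=(J-C_\lambda)/\lambda$. Therefore

$$\begin{aligned}C_\lambda&=C_\lambda\circ(\gamma I-G+\Delta\circ U)\\&=\gamma I-C_\lambda\circ G+(U-C_\lambda\circ U)/\lambda\ \preceq\ \gamma I+U/\lambda .\end{aligned}$$

The last term vanishes on $L$. ∎

**LEMMA A.5.** *Let $(\Theta,b)$ be a finitely supported random element of $\mathbb R^p\times[0,\infty)$. For $\theta\in\mathbb R^p$, put*

$$\phi_\theta=b\,(\|\theta-\Theta\|^2+b^2)^{-1/2},$$

*with $\phi_\theta=0$ when $b=0$. For every integer $\ell\ge1$, there is a subspace $\mathcal F\subset L^2$ of dimension at most $\ell$ such that $\operatorname{dist}(\phi_\theta,\mathcal F)\le2e/\sqrt\ell$ for all $\theta$.*

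*Proof.* Take distinct $\theta_1,\dots,\theta_N$ and put $\Phi=(\phi_{\theta_1},\dots,\phi_{\theta_N})'$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathrm E[\Phi\Phi']$. For $b>0$, the kernel

$$K_b(\theta,\vartheta)=\Big(1+\frac{\|\theta-\vartheta\|^2}{b^2}\Big)^{-1/2}=\frac2\pi\int_0^{\pi/2}\frac{d\omega}{1+b^{-2}\|\theta-\vartheta\|^2\sin^2\omega}$$

is positive semidefinite with unit diagonal, and $\phi_\theta=K_b(\theta,\Theta)$.

Fix $1\le j\le N$ and $\gamma>N/j$, and take $L$ from Lemma A.4. For $c\in L$, the Cauchy–Schwarz inequality for $K_b$ gives

$$(c'\Phi)^2\le\sum_{i,i'}c_ic_{i'}K_b(\theta_i,\theta_{i'})\le\gamma\|c\|^2.$$

Since $L$ does not depend on $b$, we get $\|\Pi_L\Phi\|^2\le\gamma$ for every outcome. As $L$ has codimension at most $j-1$,

$$\sum_{i\ge j}\lambda_i\le\mathrm E\|\Pi_L\Phi\|^2\le\gamma.$$

Letting $\gamma\downarrow N/j$ yields $\lambda_i\le N/\{j(i-j+1)\}$ for $i\ge j$. The choice $j=\lceil i/2\rceil$ gives $\lambda_i\le4N/i^2$, whence

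$$\det\mathrm E[\Phi\Phi']\le(4N)^N/(N!)^2\le(4e^2/N)^N.\tag{A.1}$$

We finish with a determinant argument familiar from greedy approximation (DeVore, Petrova and Wojtaszczyk (2013)). If the lemma failed, we could successively choose $N=\ell+1$ functions $\phi_{\theta_i}$, each at distance more than $2e/\sqrt\ell$ from the span of its predecessors. Their Gram determinant would exceed $(4e^2/\ell)^N$, contradicting (A.1). ∎

### A.3. Proofs for Section 3

**PROPOSITION A.6.** *For every random vector $Y$ in $H$ and every integer $\ell\ge1$, there is a subspace $W$ of dimension at most $5\ell$ such that*

$$\|O'r(Ox)-r(x)\|\le60/\ell\qquad\text{for all }x\in H,\ O\in\mathcal O_W.$$

*Proof.* By Lemma A.1, it suffices to obtain the bound $59.8/\ell$ when $Y$ has finite support.

*Step 1: linearization.* Take $W_0$ from Lemma A.3. Write $x=a+v$ and $Y=A+B$, with $a,A\in W_0$ and $v,B\perp W_0$. Put

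$$t=\|v\|,\qquad b=\|B\|,\qquad s^2=\|a-A\|^2+t^2+b^2=\|Y-a\|^2+t^2,$$

and $\tau=v'B/s^2$. Fractions are read as zero when $s=0$, in which case $S(x-Y)=0$. We have $|\tau|\le1/2$ and $\|x-Y\|^2=s^2(1-2\tau)$. Lemma A.2 gives

$$r(x)=\mathrm E\Big[\frac{a-A+v}s\Big]-\mathrm E\Big[\frac Bs\Big]+\mathrm E\Big[\frac{(a-A+v)\,v'B}{s^3}\Big]+\varepsilon(x),\tag{A.2}$$

where $\|\varepsilon(x)\|\le4\mathrm E[\tau^2]+\|\mathrm E[B\,v'B/s^3]\|$.

Put $\zeta=S(Y-a)$. Since $t\|Y-a\|/s^2\le1/2$ and $t\|Y-a\|^2/s^3\le2/(3\sqrt3)<2/5$, we have, for any unit $h\perp W_0$,

$$4\tau^2\le\{S(v)'\zeta\}^2,\qquad |h'B\,v'B|/s^3\le\tfrac25\,|h'\zeta|\,|S(v)'\zeta|.$$

Lemma A.3 and the Cauchy–Schwarz inequality yield $\|\varepsilon(x)\|\le\frac75\cdot\frac{17}\ell\le24/\ell$ for every $x$.

For a real random variable $\phi$, write $\Gamma(\phi)=\mathrm E[\phi\,S(B)]$.

*Step 2: the second term of (A.2).* This term is $-\Gamma(b/s)$. The variables $b/s$ have the form considered in Lemma A.5, with $\theta=(a,t)$ and $\Theta=(A,0)$. Let $\mathcal F$ be the subspace given by that lemma. Let $W_1$ be spanned by $\Gamma(\mathcal F)$ and the $\ell$ leading eigenvectors of $\mathrm E[S(B)S(B)']$, so that $\dim W_1\le2\ell$. For a unit $h\perp W_1$ and any $\phi\in\mathcal F$,

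$$|h'\Gamma(b/s)|=|\mathrm E[(b/s-\phi)\,h'S(B)]|\le\|b/s-\phi\|_{L^2}/\sqrt\ell.$$

Hence, for all $x$,

$$\operatorname{dist}(\Gamma(b/s),W_1)\le2e/\ell\le5.5/\ell.\tag{A.3}$$

*Step 3: the third term of (A.2).* For $t>0$ and a unit vector $(f_0,f_1)\in W_0\times\mathbb R$, put

$$\psi=tb\,\{f_0'(a-A)+f_1t\}/s^3 .$$

Consider the complex $L^2$ space on $(0,\infty)\times W_0$, with Lebesgue measure in the first variable $\lambda$ and standard Gaussian measure in the second variable $G$. Define

$$\begin{aligned}p&=t\,e^{-\lambda t^2}\big(f_1t\sqrt\lambda-\mathrm if_0'G/\sqrt2\big)\,e^{\mathrm i\sqrt{2\lambda}\,G'a},\\ q&=b\,e^{-\lambda b^2}e^{\mathrm i\sqrt{2\lambda}\,G'A}.\end{aligned}$$

Here $p$ does not depend on $Y$, while $q$ depends on $Y$ alone. Integrating first in $G$ gives $\|p\|^2=1/4$, $\|q\|^2\le1/2$ and

$$\langle p,q\rangle=tb\,\{f_0'(a-A)+f_1t\}\int_0^\infty\sqrt\lambda\,e^{-\lambda s^2}d\lambda=\frac{\sqrt\pi}2\,\psi.$$

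The real-linear operator $p\mapsto\mathrm E[\operatorname{Re}\langle p,q\rangle S(B)]$ is an average of operators of rank at most one. Its nuclear norm is at most $\mathrm E\|q\|\le1/\sqrt2$. Let $W_2$ be spanned by its $\ell$ leading left singular vectors. Then, for all $a,t,f_0,f_1$,

$$\operatorname{dist}(\Gamma(\psi),W_2)\le\frac2{\sqrt\pi}\cdot\frac12\cdot\frac1{\sqrt2\,\ell}\le\frac{0.4}\ell.\tag{A.4}$$

*Step 4: conclusion.* Let $W=W_0+W_1+W_2$ and $O\in\mathcal O_W$. Replacing $x$ by $Ox$ leaves $a$, $t$ and $s$ unchanged. So (A.2) gives

$$\begin{aligned}O'r(Ox)-r(x)={}&(I-O')\Gamma(b/s)+\mathrm E\Big[\frac{(a-A+v)(Ov-v)'B}{s^3}\Big]\\&+O'\varepsilon(Ox)-\varepsilon(x).\end{aligned}$$

By (A.3), the first term has norm at most $11/\ell$.

The second term vanishes if $t=0$. Otherwise it lies in $W_0\oplus\mathbb Rv$, and its inner product with a unit vector $f_0+f_1v/t$ of that space is $(Ov-v)'\Gamma(\psi)/t$. Since $Ov-v\perp W$ and $\|Ov-v\|\le2t$, (A.4) bounds its norm by $0.8/\ell$.

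The remainders contribute at most $48/\ell$, for a total of $59.8/\ell$. ∎

*Proof of Theorem 3.1.* For $k\le155$, take $V=\mathbb Rm$; the bound holds because ranks have norm at most one. For $k>155$, apply Proposition A.6 in $H=T_m$ with $\ell=\lfloor(k-1)/5\rfloor$, and take $V=W+\mathbb Rm$. Then $60/\ell\le300/(k-5)\le310/k$.

Every $O\in\mathcal O_V$ commutes with $\pi_m$, so $R^m_{O\#P}(\mu)=p_m\,O\,r(O'\pi_m(\mu))$. This proves the bound for $O\#P$. For fixed $m$, the rank is linear in the measure, so averaging over $O$ proves the bound for $P^V$. ∎

*Proof of Corollary 3.2.* Theorem 3.1 gives $|D^m_P-D^m_{P^V}|\le310/k$ away from $-m$, and the two depths agree at $-m$. The function $D^m_{P^V}$ is $\mathcal O_V$-invariant, hence a function of $\Pi_V\mu$. Both claims follow. ∎

### A.4. Proof of Theorem 4.1

If $k\le100$, take $V=\mathbb Rm$, $\xi=0$ and $\rho=1$. If $\alpha\ge p_m$, take $V=\mathbb Rm$, $\xi=-m$ and $\rho=0$. Otherwise put $j=k-3\ge98$ and $\beta=\alpha/p_m<1$. Let $F_u$ denote the function (2.2) and $q_u$ its unique minimizer.

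We compare $q_u$ with the quantile in an added direction. Let $(c,\rho_0)\in T_m\times\mathbb R$ minimize the convex coercive function

$$\mathrm E\big[(\|c-Y\|^2+\rho_0^2)^{1/2}-\|Y\|\big]-\beta\rho_0 .$$

We may take $\rho_0\ge0$.

If $\rho_0=0$, the subgradient condition reads $\|r(c)\|^2+\beta^2\le\mathrm P[Y=c]^2$. For a unit $u\in T_m$ orthogonal to $r(c)$, this says that $\|r(c)-\beta u\|\le\mathrm P[Y=c]$, which is the condition for $q_u=c$. The theorem then holds with $V=\operatorname{span}\{m,c,r(c)\}$, $\xi=\pi_m^{-1}(c)$ and $\rho=0$.

Now suppose $\rho_0>0$. We will find a subspace $W\subset T_m$ of dimension at most $j+1$ such that

$$\|q_u-c-\rho_0u\|\le61\rho_0/j\qquad\text{for all unit }u\in T_m\cap W^\perp.\tag{A.5}$$

This claim is invariant under translation and scaling of $Y$, so in proving it we assume $c=0$ and $\rho_0=1$.

*Choice of $W$.* Put $s=(1+\|Y\|^2)^{1/2}$, $w=1/s$, $Z=Y/s$ and $\sigma=(-Z,w)$, a unit vector in $T_m\times\mathbb R$. The first-order conditions are $\mathrm E[Z]=0$ and $\mathrm E[w]=\beta$. Define

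$$\kappa=\min_{\|\sigma_0\|=1}\mathrm E[w\operatorname{dist}(\sigma,\mathbb R\sigma_0)^2].$$

The assumption on $P$ implies that $Y$ is not almost surely constant, so $\kappa>0$.

Let $(z_0,w_0)$ attain this minimum. The compression of $M=\mathrm E[wZZ']$ to $z_0^\perp$ has trace at most $\kappa$. By interlacing, the $(j+1)$th largest eigenvalue of $M$ is at most $\kappa/j$. Let $W$ be spanned by the $j$ leading eigenvectors of $M$ and by $\mathrm E[w^2Z]$. For a unit $u\in T_m\cap W^\perp$,

$$\mathrm E[w(u'Z)^2]\le\|Mu\|\le\kappa/j.\tag{A.6}$$

*The gradient at $u$ is small.* Apply Lemma A.2 with $y=u-Y$ and $\tau=w\,u'Z$. Since $\mathrm E[(1+\tau)(wu-Z)]=\beta u-Mu$ and $w\le1$, (A.6) gives

$$\|r(u)-\beta u\|\le5\kappa/j.\tag{A.7}$$

*The objective grows quadratically.* For $0<\|z\|\le1$, we have $\|y\|^2\le2s^2$ and $\|y\|+\|z\|\le\sqrt5\,s$. Consequently,

$$\begin{aligned}\|y+z\|-\|y\|-z'S(y)&\ge\frac{\|z\|^2-\{z'S(y)\}^2}{2(\|y\|+\|z\|)}\\&\ge\frac{\|z\|^2}{4\sqrt5}\,w\operatorname{dist}(wu-Z,\mathbb Rz)^2.\end{aligned}$$

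The reflection that exchanges $(u,0)$ and $(0,1)$ sends $\sigma$ to a point at distance $\sqrt2\,|u'Z|$ from $(wu-Z,0)$. By the definition of $\kappa$, Minkowski's inequality and (A.6),

$$\mathrm E[w\operatorname{dist}(wu-Z,\mathbb Rz)^2]\ge\kappa\big(1-\sqrt{2/j}\big)^2\ge\tfrac{36}{49}\kappa.$$

Combining these bounds with (A.7), we obtain

$$F_u(u+z)-F_u(u)\ge\kappa\|z\|\Big(\frac{9\|z\|}{49\sqrt5}-\frac5j\Big).$$

This is positive when $\|z\|=61/j$. Convexity of $F_u$ now proves (A.5).

*Return to the sphere.* In the original coordinates, put $V=W+\operatorname{span}\{m,c\}$, which has dimension at most $k$. Let

$$L=1+\|c\|^2+\rho_0^2,\qquad \xi=\frac{(2-L)m+2c}L,\qquad\rho=\frac{2\rho_0}L.$$

Then $\|\xi\|^2+\rho^2=1$, and $\pi_m^{-1}(c+\rho_0u)=\xi+\rho u$ for every unit $u\perp V$. By (A.5), $(1+\|q_u\|^2)^{1/2}\ge\sqrt L\,(1-61/j)$. The formula for chordal distance under stereographic projection gives

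$$\|\mu^m_{\alpha,u}-\xi-\rho u\|=\frac{2\|q_u-c-\rho_0u\|}{\sqrt{L(1+\|q_u\|^2)}}\le\frac{61}{j-61}\,\rho\le\frac{200}k\,\rho.\qquad∎$$

### A.5. Proof of Theorem 5.1

Here and in Section A.6 we use the following case of Theorem 2.1 in Afsari (2011). If a probability measure is supported in an open cap of radius less than $\pi/4$, and not on a great circle, then it has a unique Fréchet median, which lies in that cap.

Put $N=k+1\ge3$. Write $T_m=E_1\oplus E_2$ orthogonally, with $\dim E_1=N\le\dim E_2$. Let $U$ be uniform on the unit sphere of $E_1$. Let $\zeta$ be independent of $U$, with a smooth spherically symmetric density supported in the unit ball of $T_m$. Take $P$ to be the law of $\pi_m^{-1}(Y)$, where $Y=t(U+\varepsilon\zeta)$ and $t,\varepsilon>0$ are small.

This law has a smooth density supported in a small cap about $m$, and it is invariant under $2mm'-I$. Its unique Fréchet median is therefore $m$.

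By symmetry, $r(\lambda tu_i)=h_i(\lambda)u_i$ for all unit $u_i\in E_i$ and $\lambda\ge0$. The functions $h_i$ do not depend on $t$ or $u_i$. They are continuous and increase strictly from $0$ to $1$, also when $\varepsilon=0$. Define $\lambda_i$ by $h_i(\lambda_i)=1/\sqrt2$. As $\varepsilon\to0$, dominated convergence shows that $h_i$ converges pointwise to its version at $\varepsilon=0$. Hence $\lambda_i$ converges too.

Consider $\varepsilon=0$, and put $Z=u_1'U$ and $\delta=1/(8\sqrt2N)$. Then $h_2(1)=1/\sqrt2$, so $\lambda_2=1$. Since $Z$ is symmetric with $\mathrm E[Z^2]=1/N$,

$$h_1(1)=\frac{\mathrm E[\sqrt{1-Z}\,]}{\sqrt2}\le\frac{1-\mathrm E[Z^2]/8}{\sqrt2}=\frac1{\sqrt2}-\delta.$$

For $\lambda>1$, superharmonicity of $1/\|\cdot\|$ in dimension $N\ge3$ gives

$$h_1'(\lambda)=\mathrm E\Big[\frac{1-Z^2}{\|\lambda u_1-U\|^3}\Big]\le\mathrm E\Big[\frac1{\|\lambda u_1-U\|}\Big]\le1.$$

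Thus $\lambda_1\ge1+\delta$.

Both $\delta/2$ and $\delta/(2+\delta)=1/(16\sqrt2N+1)$ exceed $1/(23N)$. Writing $s_i=2\lambda_it/(1+\lambda_i^2t^2)$, we can therefore fix $\varepsilon,t>0$ so small that

$$\frac{h_2(1)-h_1(1)}2>\frac1{23N},\qquad\frac{s_1-s_2}{s_1+s_2}>\frac1{23N}.$$

Given $V$ of dimension at most $k$, choose unit vectors $u_i\in E_i\cap V^\perp$. The points $\pi_m^{-1}(tu_1)$ and $\pi_m^{-1}(tu_2)$ have the same projection on $V$, and their depths differ by $h_2(1)-h_1(1)$. This proves (i).

For (ii), we have $\mu^m_{\alpha,\pm u_i}=\pi_m^{-1}(\pm\lambda_itu_i)$, so $\mu^m_{\alpha,u_i}-\mu^m_{\alpha,-u_i}=2s_iu_i$. The hypothesis gives $|s_i-\rho|\le\eta\rho$ for $i=1,2$. This forces $\eta\ge(s_1-s_2)/(s_1+s_2)$. ∎

### A.6. Proof of Theorem 6.1

Consider one training sample, $X_i=\pi_m^{-1}(Y_i)$ with $Y_i=T_iU_i$, and let $P_n$ be its empirical measure. Write the new observation as $\mu=\pi_m^{-1}(x)$, where $x=tu$ and $\|u\|=1$. Let $\chi=1$ if it comes from the same population as this sample, and $\chi=0$ otherwise. All implicit constants below are independent of $n$ and $N$.

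The average $\bar U$ of the $U_i$ satisfies $\mathrm E\|\bar U\|^2=1/n$. The matrix $\Sigma_n=n^{-1}\sum_iU_iU_i'$ satisfies $\mathrm E[\operatorname{tr}\Sigma_n^2]\le1/n+1/N$, so its operator norm $\|\Sigma_n\|$ is $o_{\mathrm P}(1)$.

*Step 1: the sample median.* The distances $\theta_i=2\arctan T_i$ from $X_i$ to $m$ lie in a fixed compact subset of $(0,\pi/4)$. The sample median $\hat m$ is thus almost surely unique. It lies in a cap about $m$ of radius less than $\pi/4$, on which $g_{P_n}$ is geodesically convex.

For a unit $v\in T_m$ and small $\varphi>0$, the distance from $X_i$ to $(\cos\varphi)m+(\sin\varphi)v$ equals

$$\theta_i-\varphi\,v'U_i+\tfrac12\varphi^2\{1-(v'U_i)^2\}\cot\theta_i+O(\varphi^3).$$

Since $\cot\theta_i\ge1$, at every point at distance $\varphi$ from $m$ we have

$$g_{P_n}-g_{P_n}(m)\ge-\varphi\|\bar U\|+\tfrac12\varphi^2(1-\|\Sigma_n\|)-O(\varphi^3).$$

Taking $\varphi$ to be a large multiple of $n^{-1/2}$ and using convexity, we find that $h=\pi_m(\hat m)$ has norm $O_{\mathrm P}(n^{-1/2})$.

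*Step 2: changing the pole.* Put $S_i=S(x-Y_i)$ and $d_i=\|x-Y_i\|\le1$. For $h\ne0$, let $\omega=\pi_m(-\hat m)=-h/\|h\|^2$ and

$$\eta=\frac{x-\omega}{\|x-\omega\|^2}=h+O(\|h\|^2).$$

Consider two Möbius maps. The first is $y\mapsto(x-y)/\|x-y\|^2-\eta$. The second is $y\mapsto\pi_{\hat m}(\mu)-\pi_{\hat m}(\pi_m^{-1}(y))$, followed by the inversion $z\mapsto z/\|z\|^2$, which preserves signs. Both send $x$ to $\infty$ and $\omega$ to $0$, so they differ by a positive multiple of a linear isometry. Hence

$$\|R^{\hat m}_{P_n}(\mu)\|=\|\hat r\|,\qquad\text{where}\quad \hat r=\frac1n\sum_iS(S_i-d_i\eta).$$

This also holds for $h=0$, with $\eta=0$.

Now $S(S_i-d_i\eta)=S_i-d_i(I-S_iS_i')h+O(\|h\|^2)$. With $r_n=n^{-1}\sum_iS_i$, we get $\|\hat r-r_n\|=O_{\mathrm P}(n^{-1/2})$. Using $d_iS_i=tu-T_iU_i$, we also get

$$|u'(\hat r-r_n)|\le2|u'h|+\|\Sigma_n\|^{1/2}\|h\|+O_{\mathrm P}(1/n)=o_{\mathrm P}(n^{-1/2}),$$

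because $\mathrm E[(u'h)^2\mid h]\le\|h\|^2/N$.

By symmetry, $\mathrm E[r_n\mid x]$ is a multiple of $u$. The component of $\hat r$ orthogonal to $u$ is therefore $O_{\mathrm P}(n^{-1/2})$.

*Step 3: signal and noise.* With $Z_i=u'U_i$,

$$u'S_i=\frac{t-T_iZ_i}{(t^2+T_i^2-2tT_iZ_i)^{1/2}}=\sum_{\nu=0}^2F_\nu(t,T_i)Z_i^\nu+O(|Z_i|^3),$$

where $F_1$ is bounded and

$$F_0(t,T)=\frac t{(t^2+T^2)^{1/2}},\qquad F_2(t,T)=\frac{tT^2(t^2/2-T^2)}{(t^2+T^2)^{5/2}}.$$

The remainder is uniform because the function being expanded is bounded, and is smooth for $|Z_i|\le1/2$. Since $t^2/2\le1/18<1/16\le T^2$, the function $c(t)=-\mathrm E[F_2(t,T_1)]$ is bounded between two positive constants on $[1/4,1/3]$.

Given $x$, the variable $Z_i$ is symmetric and independent of $T_i$, with $\mathrm E[Z_i^2]=\chi/N$ and $\mathrm E|Z_i|^3=O(N^{-3/2})$. So the average of $u'S_i-F_0(t,T_i)$ has conditional mean $-\chi\{c(t)+o(1)\}/N$ and conditional variance $O(1/(nN))$.

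As $F_0$ is bounded below by a positive constant, Step 2 gives $\|\hat r\|=u'\hat r+O_{\mathrm P}(1/n)$. Altogether,

$$1-D^{\hat m}_{P_n}(\mu)=\frac1n\sum_iF_0(t,T_i)-\chi\,\frac{c(t)+o(1)}N+o_{\mathrm P}(n^{-1/2}).$$

Apply this to both training samples. The depth in the correct sample minus the depth in the wrong one equals

$$\Xi_n+\frac{c(t)+o(1)}N+o_{\mathrm P}(n^{-1/2}).$$

Here, given $t$, the variable $\Xi_n$ is the difference of two independent averages of $n$ copies of the bounded nonconstant variable $F_0(t,T_1)$. Conditionally on $t$, therefore, $\sqrt n\,\Xi_n$ has a centered nondegenerate normal limit. The probability that the depth difference is positive tends to $1/2$ if $\sqrt n/N\to0$, and to one if $\sqrt n/N\to\infty$. In both cases the probability of a tie tends to zero. ∎
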